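# Lower Envelopes for Weighted Empirical Risk Minimization under Long-Range Dependence: Exact Integral Tests and the Limits of Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth parametric model trained by regularly weighted empirical risk minimization on long-memory data has largest recurrent errors of polynomial order $n^{-\alpha m/2}$. Here $\alpha$ is the memory parameter and $m$ is the chaos rank of the loss gradient. We determine the smallest recurrent errors. In dimension at least two they are governed by a second rank $k>m$, the first chaos order that leaves the leading direction. For power-law covariances and $\alpha k\ne1$, an exact integral test gives the critical scale $n^{-\min(\alpha k,1)/2}(\log n)^{-1/\gamma}$, under a moment and a nondegeneracy condition when $\alpha k>1$. The constant $\gamma$ is explicit and does not depend on the weights. No choice of sample sizes, even in hindsight, can improve either exponent. If the weight exponent is also chosen in hindsight, a third rank $k'$ takes over, and the best polynomial order is $n^{-\alpha k'/2}$ when $\alpha k'<1$. The proofs rest on two-sided bounds for conditional densities of Hermite sums of different orders.

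## 1. Introduction

A learner that receives data in temporal order produces one estimate for each sample size and each weighting rule. Under long-range dependence these estimates converge slowly, and some are much better than others. An upper envelope for the error describes the worst of them. A lower envelope describes the best, and so limits every stopping or selection rule.

We use the model of Moldavskaya (2026b). The observations are functions of a finite window of a stationary Gaussian sequence whose covariance is regularly varying with index $-\alpha$. The estimator $\widehat\theta_n\in\mathbb R^p$ minimizes an empirical risk with weights $a_t=t^{-\kappa}L_a(t)$. Building on Moldavskaya (2026a), that paper proves an exact law of the iterated logarithm (LIL) for $\widehat\theta_n-\theta_0$. The polynomial order is $n^{-\alpha m/2}$ for every admissible $\kappa$. On this scale the error is a scalar Hermite sum times a fixed vector.

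This one-dimensional geometry leaves room for improvement. The scalar sum changes sign infinitely often, and at those times the leading error disappears. Our question is how small the whole error can then be, and how much more is gained by also selecting $\kappa$.

For simple random walk in $\mathbb Z^p$, $p\ge3$, Dvoretzky and Erdős (1951) showed that returns to distance $\sqrt n\,\psi(n)$ are decided by the series $\sum\psi(n)^{p-2}/n$. The best and worst times then differ only by logarithms. Kesten (1978) extended the lower bound to all genuinely $p$-dimensional walks. Hendricks (1970) treated Lévy processes with stable components of different indices, the closest analogue of the anisotropy met here. These results use independent increments.

For Gaussian fields, hitting probabilities follow from one- and two-point density bounds; see Biermé, Lacaux and Xiao (2009). We follow that scheme, but our sums are neither Gaussian nor Markov. For their scalar limits, Kerchev et al. (2021) studied Rosenblatt local times, and Loosveldt et al. (2025) proved that Hermite processes have finite-dimensional densities. We need bounds on both sides, for several orders jointly and before passing to the limit.

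Higher-order expansions of long-memory $M$-estimators were obtained by Koul and Surgailis (1997), and Moldavskaya (2026c) refines the rank-two LIL constant. We know of no earlier lower-envelope test in this setting.

The main results are as follows, stated here for $\rho(h)\sim ch^{-\alpha}$ and $p\ge2$.

1. Let $k$ be the first chaos order whose low-frequency coefficient is not parallel to the leading one. For every positive nonincreasing $\psi$, almost surely,
$$
\liminf_{n\to\infty}\frac{\|\widehat\theta_n-\theta_0\|}{n^{-\min(\alpha k,1)/2}\,\psi(n)}=
\begin{cases}\infty,&\sum\psi(n)^\gamma/n<\infty,\\ 0,&\sum\psi(n)^\gamma/n=\infty.\end{cases}
$$
Thus the upper and lower envelopes have different polynomial exponents.

2. The constant $\gamma$ has two regimes:
$$
\gamma=1-\frac{\alpha m}{2-\alpha k}\quad(\alpha k<1),\qquad
\gamma=p-1-\alpha m\quad(\alpha k>1).
$$
The dimension enters only in the second regime, which needs a moment and a nondegeneracy condition. The weights enter in neither.

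3. If $\kappa$ is chosen in hindsight from an interval, however short, the best polynomial order becomes $n^{-\alpha k'/2}$, provided the third rank $k'$ satisfies $\alpha k'<1$.

For example, in the classification experiment of Moldavskaya (2026b), the upper envelope is $n^{-0.1}\sqrt{\log\log n}$. The critical lower scale is $n^{-0.2}(\log n)^{-8/7}$.

Sections 2–3 give the model and a reduction of the score. Sections 4–5 prove the density and hitting estimates. Sections 6–7 contain the main theorems, Section 8 gives examples, and Section 9 discusses the scope.

## 2. Weighted empirical risk minimization and the transverse rank

### 2.1. Learning model

Let $\{X_t\}$ be a centered stationary Gaussian sequence with unit variance and covariance $\rho$. Fix $r\ge0$, and put $\mathbf X_t=(X_t,\dots,X_{t-r})$ and $Z_t=\Phi(\mathbf X_t)$ for a measurable $\Phi$. Let $\ell$ be a loss on $\Theta\subset\mathbb R^p$, with $p\ge2$.

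The parameter $\theta_0$ minimizes $R(\theta)=\mathbb E\ell(\theta;Z_0)$, and $\widehat\theta_n$ minimizes $\sum_{t=r+1}^na_t\ell(\theta;Z_t)$. Write
$$
\Delta_n=\widehat\theta_n-\theta_0,\qquad g_t=g(\mathbf X_t)=\nabla_\theta\ell(\theta_0;Z_t),\qquad S_n=\sum_{t=r+1}^na_tg_t .
$$
We denote the Hermite polynomials by $H_q$ and the maximum norm by $|\cdot|$. Karamata's theorem and Potter's bounds (Bingham, Goldie and Teugels, 1987) are used freely.

### 2.2. Low-frequency coefficients

The $q$th chaos of a square-integrable $G(\mathbf X_t)$ is a combination of Wick products
$$
\sum_{\mathbf j\in\{0,\dots,r\}^q}c_{\mathbf j}\,{:}X_{t-j_1}\cdots X_{t-j_q}{:}\,.
$$
Put $\mathcal J_q(G)=\sum_{\mathbf j}c_{\mathbf j}$ and $\mathcal J_q=\mathcal J_q(g)$. Adding $\mu$ to every coordinate gives such a Wick product the mean $\mu^q$. Since $\mathbf X_0$ is nondegenerate under (P4) below, the shifted mean is continuous in $L^2$, and
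$$
\mathbb E\,g(\mathbf X_0+\mu\mathbf 1)=\sum_{q\ge1}\mathcal J_q\,\mu^q. \tag{2.1}
$$

Let $m<k<k'$ be the first orders $q$ at which $\operatorname{span}(\mathcal J_1,\dots,\mathcal J_q)$ has dimension one, two and three. An order that does not exist is set to $\infty$. We call $k$ the *transverse rank*. Let $P$ be the orthogonal projection onto $\mathcal J_m^\perp$, which we identify with $\mathbb R^{p-1}$.

### 2.3. Probabilistic assumptions

**(P1) Long memory.** $\rho(h)\sim\varrho(h):=ch^{-\alpha}L_0(h)$, where $c>0$, $0<\alpha<1$, and $L_0$ is slowly varying. We take $L_0$ positive and continuous.

**(P2) Chaos rank.** The score is centered and square integrable, and $m<\infty$ is its chaos rank.

**(P3) Weights.** $a_t=t^{-\kappa}L_a(t)>0$, where $L_a$ is slowly varying, $\alpha m<1$, and $2\kappa+\alpha m<1$.

**(P4) Two-sided spectral bound.** $\rho(h)=\int_{-\pi}^{\pi}e^{ih\lambda}f(\lambda)\,d\lambda$, where $f(\lambda)\asymp\varrho(1/|\lambda|)/|\lambda|$ for $0<|\lambda|\le\pi$.

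Conditions (P1)–(P3) are those of Moldavskaya (2026b). Condition (P4) follows from the spectral condition used there together with $\inf f>0$. Fractional Gaussian noise satisfies it.

Put $\sigma_q(x)=x\varrho(x)^{q/2}$, which is regularly varying with index $\beta_q=1-\alpha q/2$. We assume one of two regimes.

**(A) Transverse long memory.** $\alpha k<1$. Set $d=1$, $s=\sigma_k$ and $\beta=\beta_k$.

**(B) Transverse short memory.** $\alpha k>1$, with $k=\infty$ allowed, and $\mathbb E\|g_0\|^{\max(4,p)}<\infty$. Moreover, for no nonzero $y\perp\mathcal J_m$ is $\sum_{t=0}^ry^\top g_t$ almost surely a function of $(X_t)_{0<|t|\le r}$. Set $d=p-1$, $s(x)=\sqrt x$ and $\beta=1/2$.

The last condition in (B) excludes transverse scores that vanish or telescope. In both regimes define
$$
v(x)=\sigma_m(x)s(x)^d,\qquad \gamma=d-\frac{\alpha m}{2\beta}>0 .
$$
Then $v$ is regularly varying with index $1+\gamma\beta$.

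### 2.4. Learning assumptions

We assume (L1)–(L4) of Moldavskaya (2026b):

- $\Theta$ is compact, and $\theta_0$ is an interior, well-separated minimizer.
- The loss is $C^2$ near $\theta_0$, and two derivatives pass under the expectation.
- The loss on $\Theta$, and its gradient and Hessian near $\theta_0$, are bounded and Lipschitz with square-integrable bounds.
- $V=\nabla^2R(\theta_0)$ is positive definite.

Proposition 4.1 of that paper states that, almost surely, $\Delta_n\to0$ and eventually $\Delta_n=-W_n^{-1}\overline V_n^{-1}S_n$. Here $W_n=\sum_{t=r+1}^na_t$ and $\overline V_n\to V$. Hence, for all large $n$ and with deterministic constants,
$$
\|\Delta_n\|\asymp\frac{\|S_n\|}{na_n},\qquad R(\widehat\theta_n)-R(\theta_0)\asymp\|\Delta_n\|^2. \tag{2.2}
$$
The assumptions of this section are in force from now on.

## 3. Reduction of the weighted score

### 3.1. Moment bounds

**Lemma 3.1 (Moments of weighted sums).** *Let $G_t=G(\mathbf X_t)$ be real, centered and in $L^u$, with $u\ge2$. Let $j\ge1$, and suppose $\mathcal J_i(G)=0$ for $i<j$. For every integer interval $I$ and all real $w_t$,*
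$$
\Big\|\sum_{t\in I}w_tG_t\Big\|_u^2\le C\sum_{t\in I}w_t^2\,\sum_{h=1}^{|I|}\varrho(h)^j .
$$

*Proof.* First consider the chaos of order $i<j$. Its weighted sum has variance at most
$$
i!\int_{[-\pi,\pi]^i}|\widehat w(\lambda_1+\dots+\lambda_i)|^2\,\Big|\sum_{\mathbf j}c_{\mathbf j}e^{-\mathrm i\,\mathbf j\cdot\lambda}\Big|^2\prod_{l=1}^if(\lambda_l)\,d\lambda,
$$
where $\widehat w(\lambda)=\sum_{t\in I}w_te^{\mathrm it\lambda}$. The middle factor is at most $C\sum_l\lambda_l^2$, because $\sum c_{\mathbf j}=0$. Also, $\lambda^2f(\lambda)$ is bounded. Integrating the $l$th term first in $\lambda_l$ gives the bound $C\sum w_t^2$. Hypercontractivity extends it to $L^u$.

We may now assume that $G$ has no chaos below $j$. We use the argument of Nourdin and Nualart (2020). In Malliavin notation, $G_t=\delta^j(\Psi_t)$ with $\Psi_t=(-DL^{-1})^jG_t$. Meyer's inequalities (Nualart, 2006, Section 1.5) give $\Psi_t\in\mathbb D^{j,u}$ and
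$$
\Big\|\sum w_tG_t\Big\|_u\le C\sum_{i=0}^j\Big\|\sum w_tD^i\Psi_t\Big\|_u .
$$
The tensor $D^i\Psi_t$ takes values in $E_t^{\otimes(i+j)}$, where $E_t$ is the span of $\mathbf X_t$. The product of the projections onto $E_t$ and $E_{t'}$ has norm at most $\min\{1,C\varrho(1+|t-t'|)\}$. Therefore
$$
|\langle D^i\Psi_t,D^i\Psi_{t'}\rangle|\le C\varrho(1+|t-t'|)^j\,\|D^i\Psi_t\|\,\|D^i\Psi_{t'}\|.
$$
Expand the squared norm, apply Minkowski's inequality in $L^{u/2}$, and use $2|w_tw_{t'}|\le w_t^2+w_{t'}^2$. ∎

**Lemma 3.2 (Maximal and almost-sure bounds).** *Let $\alpha q<1$.*

*(a) If $|w_t|\le1$ and $u\ge2$, then*
$$
\Big\|\max_{n\in I}\Big|\sum_{t\in I,\,t\le n}w_tH_q(X_t)\Big|\Big\|_u\le C_u\,\sigma_q(|I|).
$$
*In regime (B), the same bound holds with $Pg_t$ in place of $H_q(X_t)$, with $\sqrt{|I|}$ in place of $\sigma_q(|I|)$, and with $u=\max(4,p)$.*

*(b) Let $G$ be centered and square integrable, with $\mathcal J_i(G)=0$ for $i\le q$. Let $a_t>0$ be regularly varying with index greater than $-1/2$. Then, for some $\eta>0$, almost surely*
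$$
\sum_{t=r+1}^na_tG_t=O\big(n^{-\eta}a_n\sigma_q(n)\big).
$$

*Proof.* Binary expansion of the length of a partial sum gives
$$
\Big\|\max_{n\in I}\Big|\sum_{t\in I,\,t\le n}x_t\Big|\Big\|_u\le\sum_{2^i\le|I|}\Big(\sum_B\Big\|\sum_{t\in B}x_t\Big\|_u^u\Big)^{1/u}, \tag{3.1}
$$
where $B$ runs over the consecutive blocks of length $2^i$ in $I$.

For (a), Lemma 3.1 bounds the right side by $C\sum_i(|I|/2^i)^{1/u}\sigma_q(2^i)$. This is $O(\sigma_q(|I|))$, since $\beta_q>1/u$. In regime (B), apply Lemma 3.1 with $j=\lfloor1/\alpha\rfloor+1\le k$, and use $1/2>1/u$.

For (b), take $u=2$, $I=(r,2N]$ and $j=q+1$. Since $\sum_{t\le2N}a_t^2\le CNa_N^2$, the right side of (3.1) is at most $a_NN^{\max(1/2,\beta_{q+1})+o(1)}$. This exponent is smaller than $\beta_q$. Apply Chebyshev's inequality and Borel–Cantelli along powers of two. ∎

### 3.2. Parallel and transverse components

Put $T_n=\sum_{t=r+1}^na_tH_m(X_t)$ and $S_n^\parallel=\mathcal J_m^\top S_n/\|\mathcal J_m\|^2$. Define $Q_n\in\mathbb R^d$ by
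$$
Q_n=\sum_{t=r+1}^na_tH_k(X_t)\ \text{ in (A)},\qquad Q_n=PS_n\ \text{ in (B)}.
$$

**Corollary 3.3 (Two-component reduction).** *For some $\eta>0$, almost surely,*
$$
S_n^\parallel=T_n+O\big(n^{-\eta}a_n\sigma_m(n)\big),\qquad \|g_n\|=O\big(n^{-\eta}s(n)\big).
$$
*In regime (A), also $PS_n=(P\mathcal J_k)Q_n+O(n^{-\eta}a_ns(n))$.*

*Proof.* The two expansions follow from Lemma 3.2(b). If $g_0\in L^u$, Borel–Cantelli gives $\|g_n\|=o(n^{1/u})$. Use $u=2$ in (A) and $u=4$ in (B). ∎

## 4. Conditional densities of Hermite sums

Fix $K\ge1$ and a set $\mathcal Q$ of $\nu$ positive integers with maximum $\bar q$. For an integer interval $I$ and weights $K^{-1}\le w_t\le K$, put
$$
\Sigma_I=\Big(\frac1{\sigma_q(|I|)}\sum_{t\in I}w_tH_q(X_t)\Big)_{q\in\mathcal Q},\qquad \mathcal F^I=\sigma(X_t:t\notin I).
$$
All intervals in this section are sufficiently long. The constants are uniform in $I$ and in the weights.

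We condition on all but finitely many Gaussian directions, as in the stratification method (Davydov, Lifshits and Smorodina, 1998). Our directions have disjoint supports in time, so their effects on $\Sigma_I$ add.

### 4.1. Local Gaussian coordinates

Fix a nonzero $\chi\ge0$ in $C_c^\infty((0,1))$. To a block $B=(t_0,t_0+b]$ attach the sequence
$$
\phi_t^B=\varrho(b)^{1/2}\chi\big((t-t_0)/b\big).
$$
Put $\varpi(z)=e^{-|\lfloor z\rfloor|}$.

**Lemma 4.1 (Local coordinates).** *The closed linear span of $\{X_t\}$ contains a variable $e_B$ with $\mathbb Ee_BX_t=\phi^B_t$ for all $t$ and $\mathbb Ee_B^2\le C$. For disjoint blocks $B_1,\dots,B_J$ of equal length,*
$$
X_t=\widetilde X_t+\sum_{i=1}^J\xi_i\phi_t^{B_i},
$$
*where $\xi$ is independent of $\widetilde X$ and has density at most $C_J\prod_i\varpi(z_i)$.*

*Proof.* Use the spectral isometry that sends $X_t$ to $e^{it\lambda}\in L^2(f\,d\lambda)$. Let $e_B$ correspond to $\widehat{\phi^B}/(2\pi f)$. It has the stated covariances. Two summations by parts, and Potter's bound for $x\varrho(x)$, give
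$$
|\widehat{\phi^B}(\lambda)|\le\frac{Cb\,\varrho(b)^{1/2}}{(1+b|\lambda|)^2},\qquad \frac1{f(\lambda)}\le\frac{C(1+b|\lambda|)}{b\varrho(b)}.
$$
Hence $\mathbb Ee_B^2\le C\int b(1+b|\lambda|)^{-3}d\lambda\le C$.

Let $\Gamma$ be the covariance matrix of $e=(e_{B_i})_i$. The variable $\sum_{t\in B_i}X_t$ has standard deviation at most $C\sigma_1(b)$. Its covariance with $z^\top e$ is $z_i\sum_t\phi_t^{B_i}$, and $\sum_t\phi_t^{B_i}\asymp\sigma_1(b)$. By Cauchy–Schwarz, $z^\top\Gamma z\ge c\max_iz_i^2$. So the eigenvalues of $\Gamma$ lie between positive constants depending on $J$.

Put $\xi=\Gamma^{-1}e$. Its law is $N(0,\Gamma^{-1})$, which satisfies the density bound. The residual $\widetilde X_t$ is uncorrelated with $e$, and hence $\widetilde X$ is independent of $\xi$. ∎

### 4.2. Upper and lower density bounds

**Proposition 4.2 (Upper bound).** *Conditionally on $\mathcal F^I$, the vector $\Sigma_I$ has a density bounded by a deterministic constant.*

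*Proof.* For a real polynomial $\Pi$ of degree at most $\bar q$, let $\|\Pi\|$ be the largest absolute value of its nonconstant coefficients. The van der Corput bound (Stein and Wainger, 2001, Proposition 2.1) states that $|\int_0^1e^{\mathrm i\Pi}dz|\le C\|\Pi\|^{-1/\bar q}$. Since $\|\Pi\|\le C(1+|j|)^{\bar q}\|\Pi(j+\cdot)\|$, summing over the intervals $[j,j+1)$ gives
$$
\Big|\int_{\mathbb R} e^{\mathrm i\Pi(z)}\varpi(z)\,dz\Big|\le C(1+\|\Pi\|)^{-1/\bar q}. \tag{4.1}
$$

Take $J=\nu\bar q+1$ disjoint blocks of length $\lfloor|I|/J\rfloor$ in $I$, and condition on $\widetilde X$. This fixes every $X_t$ outside $I$. Then $\Sigma_I$ equals a constant plus $\sum_i\Pi_i(\xi_i)$. The $q$th coordinate of $\Pi_i$ is a polynomial of degree $q$ with leading coefficient
$$
\sigma_q(|I|)^{-1}\sum_tw_t(\phi_t^{B_i})^q\ge c.
$$

For $y\in\mathbb R^\nu$, collect the coefficients of $y^\top\Pi_i$ at the degrees in $\mathcal Q$ into a vector $M_iy$. The matrix $M_i$ is triangular, and its diagonal consists of the leading coefficients above. Thus $\det M_i\ge c$, whatever the value of $\widetilde X$.

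Consider the image of $\prod_i\varpi(z_i)\,dz$ under $z\mapsto\sum_i\Pi_i(z_i)$. By (4.1) and Hölder's inequality, its Fourier transform has $L^1$ norm at most
$$
C\prod_{i=1}^J\Big(\int_{\mathbb R^\nu}(1+|M_iy|)^{-J/\bar q}dy\Big)^{1/J}\le C .
$$
This image measure therefore has density at most $C$. By Lemma 4.1, the same holds for $\Sigma_I$ given $\widetilde X$, and hence given $\mathcal F^I$. ∎

**Proposition 4.3 (Lower bound).** *Let $\alpha\bar q<1$ and $M,\delta>0$. There is $c>0$ with the following property. If $\mathcal E\in\mathcal F^I$ has probability at least $\delta$, and $\zeta$ is $\mathcal F^I$-measurable with $|\zeta|\le M$ on $\mathcal E$, then*
$$
\mathbb P(\mathcal E,\ \zeta+\Sigma_I\in A)\ge c\operatorname{Leb}(A)\qquad\text{for all Borel }A\subset[-M,M]^\nu .
$$

*Proof.* We use many groups of blocks. A typical group can move $\Sigma_I$ slightly in every direction, and together they can move it to any prescribed bounded position.

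*Step 1: one group.* Take disjoint blocks $B_1,\dots,B_\nu\subset I$ of length $b$. Define $\Psi:\mathbb R^\nu\to\mathbb R^\nu$ by
$$
\Psi_q(z)=\frac1{\sigma_q(b)}\sum_{i=1}^\nu\sum_{t\in B_i}w_t\big[H_q(X_t+z_i\phi^{B_i}_t)-H_q(X_t)\big].
$$
Use $H_q(x+y)=\sum_j\binom qjy^jH_{q-j}(x)$ and Lemma 3.1. The coefficient of $z_i^j$ has $L^2$ norm at most $C\varrho(b)^{j/2}\sigma_{q-j}(b)/\sigma_q(b)=C$.

Apply Lemma 4.1 to these $\nu$ blocks. Given $\widetilde X$, the entry $\partial_i\Psi_q(0)$ is a polynomial of degree $q-1$ in $\xi_i$, with leading coefficient at least $c$. List $\mathcal Q$ as $q_1<\dots<q_\nu$. In $\det D\Psi(0)$, only the identity permutation contributes to the monomial $\prod_i\xi_i^{q_i-1}$. Its coefficient is therefore at least $c^\nu$.

Among polynomials of bounded degree having such a coefficient, the $\varpi^{\otimes\nu}$-measure of $\{|\text{polynomial}|<\epsilon\}$ tends to zero uniformly as $\epsilon\downarrow0$. Otherwise, dividing by the largest coefficient and taking a convergent subsequence would give a nonzero polynomial that vanishes on a set of positive measure.

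Call the group *good* if $|\det D\Psi(0)|\ge\epsilon$ and all coefficients of $\Psi$ are at most $1/\epsilon$ in absolute value. Fix $\epsilon$, independently of $b$, so that a group is good with probability at least $1-\delta/16$.

Since $\Psi(0)=0$, the inverse function theorem gives constants $\eta,c_1>0$, depending only on $\epsilon$ and $\mathcal Q$, with the following property. For a good group, the image under $\Psi$ of Lebesgue measure on $[-1,1]^\nu$ dominates $c_1$ times Lebesgue measure on $[-\eta,\eta]^\nu$.

*Step 2: many groups.* By Lemma 3.1, choose $M_1$ with $\mathbb P(|\Sigma_I|>M_1)\le\delta/8$. For an even $J$, place $J$ disjoint groups in $I$, with $b=\lfloor|I|/(\nu J)\rfloor$. As $|I|\to\infty$,
$$
\frac{J\eta}4\,\frac{\sigma_q(b)}{\sigma_q(|I|)}\longrightarrow\frac{J\eta}{4}(\nu J)^{-\beta_q}.
$$
Since $\beta_q<1$, we can fix $J$ so that all these limits exceed $2M+M_1$. Then choose $M_2$ with $\mathbb P(\max_B|e_B|>M_2)\le\delta/8$.

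By Markov's inequality, more than half of the groups are bad with probability at most $\delta/8$. Hence there are a deterministic set of $J/2$ groups and an event $\mathcal E'\subset\mathcal E$ with $\mathbb P(\mathcal E')\ge2^{-J-1}\delta$. On $\mathcal E'$ these groups are good, $|\Sigma_I|\le M_1$, and $\max_B|e_B|\le M_2$.

*Step 3: shifting.* Shift $X$ by $\phi_z=\sum z_B\phi^B$, where $B$ runs over the blocks of the selected groups and $z\in[-1,1]^{\nu J/2}$. This changes neither $\mathcal E$ nor $\zeta$.

The $(J/2)$-fold convolution of $\mathbf 1_{[-\eta,\eta]^\nu}$ has a positive lower bound on $[-J\eta/4,J\eta/4]^\nu$. So, on $\mathcal E'$,
$$
\operatorname{Leb}\{z:\zeta+\Sigma_I(X+\phi_z)\in A\}\ge c\operatorname{Leb}(A).
$$
With $e_z=\sum z_Be_B$, the Cameron–Martin formula gives
$$
\mathbb P(\mathcal E,\ \zeta+\Sigma_I\in A)=\mathbb E\Big[\mathbf 1_{\mathcal E}\mathbf 1\{\zeta+\Sigma_I(X+\phi_z)\in A\}\exp\big(-e_z-\tfrac12\mathbb Ee_z^2\big)\Big].
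$$
The exponential has a positive lower bound on $\mathcal E'$. Restrict the expectation to $\mathcal E'$ and integrate over $z$. ∎

## 5. Small values of the weighted score

From now on $N$ runs over large powers of two. Let $\tau=\tau_N$ be integers such that, for a fixed $K_0$,
$$
N(\log N)^{-K_0}\le\tau\le N/4. \tag{5.1}
$$
Define
$$
F_n=\Big(\frac{T_n}{a_N\sigma_m(\tau)},\ \frac{Q_n}{a_Ns(\tau)}\Big)\in\mathbb R^{1+d},\qquad \pi_N=\frac N\tau\,\frac{v(\tau)}{v(N)} .
$$
Write $\widehat T_n$ for the first coordinate of $F_n$, and put $I_0=(N/2,3N/4]$.

The symbol $\epsilon_N$ denotes any quantity that is $O(N^{-\eta})$ for some $\eta>0$, uniformly in the other variables. By (5.1), such terms are negligible compared with $v(\tau)/v(N)$, even after multiplication by any fixed power of $N/\tau$.

### 5.1. Small boxes

**Proposition 5.1 (Conditional box probabilities).** *Let $N\le n\le2N$.*

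*(a) If $I\subset(N/2,n]$ is an interval with $|I|\ge\tau$, if $\mathcal E\in\mathcal F^I$, and if $M\ge1$, then*
$$
\mathbb P(\mathcal E,\ |F_n|\le M)\le CM^{1+d}\frac{v(\tau)}{v(|I|)}\mathbb P(\mathcal E)+\epsilon_N .
$$

*(b) If $\mathcal E\in\mathcal F^{I_0}$ and $\mathbb P(\mathcal E)\ge\delta$, then*
$$
\mathbb P\big(\mathcal E,\ F_n\in[-2,-1]\times[-1,1]^d\big)\ge c_\delta\frac{v(\tau)}{v(N)} .
$$

*Proof. Step 1: Hermite coordinates.* In regime (A), take $\mathcal Q=\{m,k\}$ and $w_t=a_t/a_N$. After a diagonal rescaling, $F_n$ equals $\zeta+\Sigma_I$, where $\zeta$ is $\mathcal F^I$-measurable. Proposition 4.2 gives (a).

For $I=I_0$, Lemma 3.1 bounds $\zeta$ in $L^2$. Intersect $\mathcal E$ with $\{|\zeta|\le M\}$ for a large $M$, and apply Proposition 4.3. This gives (b).

In regime (B), the same arguments apply with $\mathcal Q=\{m\}$. They give
$$
\mathbb P(\mathcal E,\ |\widehat T_n|\le M)\le CM\frac{\sigma_m(\tau)}{\sigma_m(|I|)}\mathbb P(\mathcal E) \tag{5.2}
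$$
for every interval $I\subset(N/2,n]$ with $|I|\ge\tau/2$ and every $\mathcal E\in\mathcal F^I$. Under the hypotheses of (b), they also give
$$
\mathbb P\big(\mathcal E,\ \widehat T_n\in[-\tfrac{13}8,-\tfrac{11}8]\big)\ge cx,\qquad x:=\frac{\sigma_m(\tau)}{\sigma_m(N)}. \tag{5.3}
$$
The remaining steps concern regime (B).

*Step 2: conditional normal approximation.* Since $\inf f>0$, we may realize $X$ as $Y+\varepsilon$. Here $Y$ is stationary Gaussian and $\varepsilon$ is an independent Gaussian white noise of small positive variance.

Choose a maximal progression of sites $u$, with spacing $r+1$, such that $[u,u+r]\subset I$. Let $\mathcal G$ be generated by $Y$ and by the $\varepsilon_t$ at all other sites. Then $\mathcal F^I\subset\mathcal G$.

No window contains two selected sites. So, given $\mathcal G$, the vector $Q_n/a_N$ is a constant plus the sum of the independent vectors
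$$
\zeta_u=\sum_{t=u}^{u+r}(a_t/a_N)Pg_t .
$$
The matrix $C_u=\operatorname{Cov}(\zeta_u\mid\mathcal G)$ is bounded in $L^2$. It depends only on $Y_u$ and $(X_t)_{0<|t-u|\le r}$.

Since $a_{u+i}/a_u\to1$ for fixed $i$, we have $\mathbb EC_u=(a_u/a_N)^2C_*+o(1)$ uniformly, where
$$
C_*=\mathbb E\operatorname{Cov}\Big(\sum_{t=0}^rPg_t\ \Big|\ Y_0,\ (X_t)_{0<|t|\le r}\Big).
$$
The conditional law of $X_0$ here is equivalent to Lebesgue measure. The nondegeneracy condition in (B) therefore makes $C_*$ positive definite.

The maximal correlation of two jointly Gaussian vectors equals their largest linear correlation (Janson, 1997, Chapter 10). Hence each entry of $\sum_uC_u$ has variance at most $C|I|^2\varrho(|I|)$. By the Chebyshev and Markov inequalities, there is $\Omega_0\in\mathcal G$ with $\mathbb P(\Omega_0^c)\le\epsilon_N$ on which
$$
c|I|\,\mathrm{Id}\le\sum_uC_u\le C|I|\,\mathrm{Id},\qquad \sum_u\mathbb E(\|\zeta_u\|^3\mid\mathcal G)\le|I|^{5/4}.
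$$

Bentkus (2005) bounds the error of normal approximation on convex sets, for independent centered summands with total covariance $\mathrm{Id}$, by $C_d$ times the sum of their third absolute moments. So, on $\Omega_0$, conditional probabilities of boxes for $Q_n$ are within $C|I|^{-1/4}=\epsilon_N$ of those of a Gaussian vector. That vector has mean $\mu=\mathbb E(Q_n\mid\mathcal G)$ and covariance comparable to $a_N^2|I|\,\mathrm{Id}$.

The first coordinate is almost determined by $\mathcal G$. Put $\overline T=\mathbb E(\widehat T_n\mid\mathcal G)$. Conditional independence gives $\mathbb E(\widehat T_n-\overline T)^2\le CN/\sigma_m(\tau)^2$, so
$$
\mathbb P(|\widehat T_n-\overline T|>1/8)\le\epsilon_N. \tag{5.4}
$$

*Step 3: proof of (a).* Condition on $\mathcal G$ and use (5.4) twice. The probability in (a) is at most
$$
\min\{1,CM^d(\tau/|I|)^{d/2}\}\ \mathbb P(\mathcal E,\ |\widehat T_n|\le3M)+\epsilon_N .
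$$
Now apply (5.2).

*Step 4: proof of (b).* Take $I=I_0$ and set
$$
\mathcal E'=\mathcal E\cap\Omega_0\cap\{\overline T\in[-\tfrac74,-\tfrac54]\}\in\mathcal G .
$$
By (5.3) and (5.4), $\mathbb P(\mathcal E')\ge cx/2$.

On $\Omega_0$, for large $L$, the conditional probability of $|Q_n-\mu|\le La_N\sqrt N$ is at least $1/2$. Hence
$$
\mathbb P(\mathcal E',\ |\mu|>3La_N\sqrt N)\le2\,\mathbb P(|\widehat T_n|\le2,\ |Q_n|>2La_N\sqrt N)+\epsilon_N .
$$
Split $Q_n=Q_{3N/4}+(Q_n-Q_{3N/4})$. The first term is $\mathcal F^{(3N/4,N]}$-measurable, and the second is $\mathcal F^{(N/2,5N/8]}$-measurable. By Lemma 3.1, each exceeds $La_N\sqrt N$ with probability at most $C/L^2$. Thus (5.2) bounds the right side by $Cx/L^2+\epsilon_N$.

For a large fixed $L$, the event $\mathcal E'\cap\{|\mu|\le3La_N\sqrt N\}$ therefore has probability at least $cx/4$. On this event, Step 2 gives
$$
\mathbb P(|Q_n|\le a_N\sqrt\tau\mid\mathcal G)\ge c(\tau/N)^{d/2}-\epsilon_N .
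$$
Together with (5.4), this proves (b). ∎

### 5.2. Hitting and crossing probabilities

**Proposition 5.2 (One dyadic block).**

*(a) For each $M\ge1$, $\ \mathbb P(\min_{N\le n\le2N}|F_n|\le M)\le C_M\pi_N$.*

*(b) There are a constant $M$ and events $\mathcal H_N\in\sigma(X_t:t\le2N)$ such that $\mathbb P(\mathcal H_N)\ge c\pi_N$ and*
$$
\mathbb P(\mathcal E\cap\mathcal H_N)\le C\pi_N\mathbb P(\mathcal E)+\epsilon_N\qquad\text{for }\mathcal E\in\sigma(X_t:t\le N/2). \tag{5.5}
$$
*On $\mathcal H_N$, some window $[n,n+\tau]\subset[N,2N]$ satisfies $\widehat T_n\le-1$, $\widehat T_{n+\tau}\ge1$, and $|F_l|\le M$ for all $l$ in the window.*

*Proof.* Put $\omega_n=\max_{n\le l\le n+\tau}|F_l-F_n|$. For $N\le n\le2N$, this variable is $\mathcal F^{I_0}$-measurable. Lemma 3.2(a) gives $\mathbb E\omega_n^{1+d}\le C$.

For (a), apply Proposition 5.1(a) to the events $\{2^{i-1}<M+\omega_n\le2^i\}$ with $2^i\le N$. Since $\mathbb P(M+\omega_n>N)\le\epsilon_N$,
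$$
\mathbb P(|F_n|\le M+\omega_n)\le C\,\mathbb E(M+\omega_n)^{1+d}\,\frac{v(\tau)}{v(N)}+\epsilon_N .
$$
Cover $[N,2N]$ by $O(N/\tau)$ windows and add these bounds.

For (b), apply Proposition 4.3 on $(n,n+\tau]$. It gives $\mathbb P(\widehat T_{n+\tau}-\widehat T_n\ge3)\ge2\delta$ for a fixed $\delta>0$. Choose $M$ with $\mathbb P(\omega_n>M-2)\le\delta$. For $n_i=N+2i\tau$, with $i\ge0$ and $n_i+\tau\le2N$, define
$$
\mathcal A_i=\big\{F_{n_i}\in[-2,-1]\times[-1,1]^d,\quad \widehat T_{n_i+\tau}-\widehat T_{n_i}\ge3,\quad \omega_{n_i}\le M-2\big\}.
$$
Put $\mathcal H_N=\bigcup_i\mathcal A_i$ and $\mathcal Z=\sum_i\mathbf 1_{\mathcal A_i}$. Proposition 5.1(b) gives $\mathbb E\mathcal Z\ge c\pi_N$.

For $i<j$, the event $\mathcal A_i$ lies in $\mathcal F^I$ with $I=(n_i+\tau,n_j]$, and $|I|\ge(j-i)\tau$. By Proposition 5.1(a) and Potter's bound,
$$
\mathbb P(\mathcal A_i\cap\mathcal A_j)\le C(j-i)^{-1-\gamma\beta/2}\,\mathbb P(\mathcal A_i)+\epsilon_N .
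$$
Hence $\mathbb E\mathcal Z^2\le C\,\mathbb E\mathcal Z$, and
$$
\mathbb P(\mathcal H_N)\ge\frac{(\mathbb E\mathcal Z)^2}{\mathbb E\mathcal Z^2}\ge c\pi_N .
$$
Finally, (5.5) follows from Proposition 5.1(a) with $I=(N/2,N]$, summed over $i$. ∎

## 6. Exact lower envelope of the learning error

**Theorem 6.1 (Lower-envelope test).** *Let $\tau_N$ satisfy (5.1). With $N$ running over powers of two, almost surely,*
$$
\liminf_{N\to\infty}\ \frac N{s(\tau_N)}\min_{N\le n\le2N}\|\widehat\theta_n-\theta_0\|=
\begin{cases}\infty,&\sum_N\pi_N<\infty,\\0,&\sum_N\pi_N=\infty.\end{cases}
$$

*Proof.* By (2.2), it suffices to study
$$
\Xi=\liminf_N\ \min_{N\le n\le2N}\frac{\|S_n\|}{a_Ns(\tau)} .
$$

*Convergent series.* Fix $M\ge1$. By Corollary 3.3, for large $N$ the inequality $\|S_n\|\le Ma_Ns(\tau)$ implies $|F_n|\le CM$. By Proposition 5.2(a) and Borel–Cantelli, this occurs in finitely many blocks. Hence $\Xi=\infty$.

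*Divergent series.* The series diverges along the even powers of two or along the odd ones. Restrict to such a class. For $N<N'$ in that class, (5.5) gives
$$
\mathbb P(\mathcal H_N\cap\mathcal H_{N'})\le C\,\mathbb P(\mathcal H_N)\mathbb P(\mathcal H_{N'})+\epsilon_{N'} .
$$
The error terms are summable over all pairs. By the lemma of Kochen and Stone (1964), $\mathcal H_N$ occurs infinitely often with positive probability.

On $\mathcal H_N$, for large $N$, Corollary 3.3 shows that $S^\parallel$ changes sign within the distinguished window. At a time $n$ of sign change,
$$
|S_n^\parallel|\le Ca_n\|g_n\|=o(a_Ns(\tau)),\qquad \|PS_n\|\le Ca_Ns(\tau).
$$
Thus $\mathbb P(\Xi<\infty)>0$.

Since $\kappa<1/2\le\beta$, we have $a_Ns(\tau)\to\infty$. So $\Xi$ is measurable with respect to $\bigcap_{t_0}\sigma(X_t:t\ge t_0)$. As $\log f$ is integrable, the Wold decomposition in reversed time writes $X_t=\sum_{i\ge0}c_i\varepsilon_{t+i}$ with independent $\varepsilon_t$. Kolmogorov's zero–one law then gives $\Xi<\infty$ almost surely.

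To obtain zero, choose $\delta_N\to0$ with $\delta_N\ge1/\log N$ and $\sum\delta_N^{1+\gamma\beta}\pi_N=\infty$. By Potter's bound, the series for $\tau_N'=\lceil\delta_N\tau_N\rceil$ still diverges, while $s(\tau_N')/s(\tau_N)\to0$. Finiteness of $\Xi$ for $\tau'$ gives $\Xi=0$ for $\tau$. ∎

**Theorem 6.2 (Integral test and exact logarithmic exponent).**

*(a) Suppose $L_0(x)\asymp1$ as $x\to\infty$. For every positive nonincreasing $\psi$, almost surely,*
$$
\liminf_{n\to\infty}\frac{\|\widehat\theta_n-\theta_0\|}{n^{-\min(\alpha k,1)/2}\psi(n)}=
\begin{cases}\infty,&\sum_n\psi(n)^\gamma/n<\infty,\\0,&\sum_n\psi(n)^\gamma/n=\infty.\end{cases}
$$
*The same test holds for $R(\widehat\theta_n)-R(\theta_0)$ with the squared normalization.*

*(b) For every slowly varying $L_0$, almost surely,*
$$
\liminf_{n\to\infty}\frac{\log\big(n\|\widehat\theta_n-\theta_0\|/s(n)\big)}{\log\log n}=-\frac1\gamma .
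$$

*Proof.* For (a), rescale $\psi$ so that it is small. If $\tau_N=\lfloor Nx_N^{1/\beta}\rfloor$, then $s(\tau_N)\asymp x_Ns(N)$ and $\pi_N\asymp x_N^\gamma$. Put $\psi_0(N)=(\log N)^{-2/\gamma}$.

In the convergent case, apply Theorem 6.1 with $x_N=\max\{\psi(N),\psi_0(N)\}$.

In the divergent case, use $x_N=\max\{\psi(2N),\psi_0(N)\}$. The liminf in Theorem 6.1 is then zero, whereas it is infinite for $\psi_0$ alone. Along a subsequence realizing zero we therefore have $x_N=\psi(2N)$ eventually, and $\psi(2N)\le\psi(n)$ for $n\le2N$. The statement for the excess risk follows from (2.2).

For (b), take $\tau_N=\lfloor N(\log N)^{-b/\beta}\rfloor$ with $b>0$. Potter's bounds give
$$
s(\tau_N)/s(N)=(\log N)^{-b+o(1)},\qquad \pi_N=(\log N)^{-b\gamma+o(1)} .
$$
Let $b$ approach $1/\gamma$ from each side. ∎

The lower bounds hold at all large $n$ simultaneously. They therefore apply along any random sample sizes tending to infinity, including sizes chosen with knowledge of $\theta_0$ and of the entire path. The divergent case shows that the bounds cannot be strengthened.

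**Remark 6.3 (Limit of the one-dimensional approximation).** The Bahadur representation of Moldavskaya (2026b) has leading term $-W_n^{-1}V^{-1}\mathcal J_mT_n$, up to finitely many summands. By Proposition 5.2(b) with $\tau=N/4$ and the zero–one law above, $T_n$ changes sign infinitely often. At those times the leading term is at most $n^{-1+o(1)}$, which is negligible compared with the lower bound of Theorem 6.2. So, infinitely often, the remainder is asymptotically the whole error. It cannot be $O(n^{-\min(\alpha k,1)/2-\epsilon})$ for any $\epsilon>0$.

## 7. Choosing the weight exponent in hindsight

Let $a_t=t^{-\kappa}$, where $\kappa$ ranges over a compact interval $\mathcal K\subset(-\infty,(1-\alpha m)/2)$ of positive length. Write $\widehat\theta_n(\kappa)$ and $S_n(\kappa)$ for the estimator and the score, and put
$$
\Delta_n^*=\inf_{\kappa\in\mathcal K}\|\widehat\theta_n(\kappa)-\theta_0\| .
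$$
Every data-dependent choice of $\kappa\in\mathcal K$ has error at least $\Delta_n^*$.

**Theorem 7.1 (Tuning gains one more rank).** *Assume regime (A). Almost surely, the following hold.*

*(a) Let $\alpha k'<1$, and put $\gamma'=1-\alpha k/(2-\alpha k')$. For every $b>1/\gamma'$,*
$$
\Delta_n^*\ge\varrho(n)^{k'/2}(\log n)^{-b}\quad\text{for all large }n,
\qquad\text{whereas}\qquad
\liminf_{n\to\infty}\frac{\Delta_n^*}{\varrho(n)^{k'/2}}<\infty .
$$

*(b) If $p=2$, then $\Delta_n^*\le C\|g_n\|/n$ for infinitely many $n$.*

*Proof. Step 1: estimates uniform in $\kappa$.* The centered unweighted sums of the loss and of its Hessian are almost surely $o(n)$, uniformly in $\theta$ (near $\theta_0$ for the Hessian). By summation by parts, their weighted versions are $o(n^{1-\kappa})$, uniformly in $\kappa\in\mathcal K$. Consistency and the Taylor identity are therefore uniform in $\kappa$, and so is (2.2).

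Let $q$ range over $\{m,k,k'\}$ in (a), and over $\{m,k\}$ in (b). Put
$$
U_q(n,\kappa)=\frac1{\sigma_q(N)}\sum_{t=r+1}^n(t/N)^{-\kappa}H_q(X_t),\qquad x_q=\frac{\sigma_q(\tau)}{\sigma_q(N)} .
$$

Fix $\kappa^*\in(\max\mathcal K,1/2)$. The functions $y^{\kappa^*-\kappa}(\log y)^i$, for $i\le2$, have uniformly bounded supremum and variation on $(0,3]$. Summation by parts thus bounds maximal partial sums with weights $\partial_\kappa^i(t/N)^{-\kappa}$ by a constant times those with weights $(t/N)^{-\kappa^*}$.

Lemma 3.2(a) now gives uniformly bounded moments of every order for
$$
\Lambda=\sup_{q,\,i\le2,\,n\le3N,\,\kappa}|\partial_\kappa^iU_q(n,\kappa)|,\qquad
\omega_n^*=\sup_{q,\,n\le l\le n+\tau,\,\kappa}\frac{|U_q(l,\kappa)-U_q(n,\kappa)|}{x_q},
$$
where $N\le n\le2N$ in the second expression. For $\Lambda$, apply the lemma on dyadic blocks and use $\sum_{2^j\le3N}(2^j/N)^{-\kappa^*}\sigma_q(2^j)\le C\sigma_q(N)$.

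Orthogonalize $\mathcal J_m,\mathcal J_k,\mathcal J_{k'}$ in this order, and scale the resulting vectors $y_q$ so that $y_q^\top\mathcal J_q=1$. Then $y_q^\top\mathcal J_i=0$ for $i<q$. By Lemma 3.2(b), almost surely and uniformly in $\kappa$ and $n\le3N$,
$$
N^\kappa y_q^\top S_n(\kappa)=\sigma_q(N)\big(U_q(n,\kappa)+O(N^{-\eta})\big). \tag{7.1}
$$
In case (a), the same lemma bounds the component of $N^\kappa S_n(\kappa)$ orthogonal to $y_m$ and $y_k$ by $C\sigma_{k'}(N)(1+\Lambda)$ for large $N$.

*Step 2: the lower bound in (a).* Choose $b'\in(1/\gamma',b)$ and $\tau=\lfloor N(\log N)^{-b'/\beta_{k'}}\rfloor$. Then $x_m\le x_k\le x_{k'}=(\log N)^{-b'+o(1)}$.

Use a grid in $[N,2N]\times\mathcal K$ with meshes $\tau$ and $x_k$. Fix $\epsilon>0$. By Borel–Cantelli, eventually $\Lambda$ and all the $\omega_n^*$ at grid times are at most $(\log N)^\epsilon$.

Suppose that $N^\kappa\|S_n(\kappa)\|\le\sigma_{k'}(\tau)$ somewhere in this rectangle. By (7.1), some grid point then satisfies
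$$
|U_m|,\,|U_k|\le C(\log N)^\epsilon x_k,\qquad |U_{k'}|\le C(\log N)^\epsilon x_{k'} .
$$
By Proposition 4.2 on $I_0$, the probability that such a grid point exists is at most
$$
\frac{CN}{\tau x_k}(\log N)^{3\epsilon}x_k^2x_{k'}=(\log N)^{3\epsilon-b'\gamma'+o(1)} .
$$
Here we used $\beta_k+\beta_{k'}-1=\gamma'\beta_{k'}$. For small $\epsilon$ this is summable over powers of two. Borel–Cantelli and (2.2) give the lower bound.

*Step 3: a nondegenerate crossing.* Fix an interior point $\kappa_0$ of $\mathcal K$, and put $\epsilon=(\beta_m-\beta_k)/5$. Take $\tau=\lfloor\delta N\rfloor$, so that $x_q\to\delta^{\beta_q}$. Below, $\delta$ is small, $N$ is large depending on $\delta$, and the constants do not depend on $\delta$.

Let $\mathcal A$ be the event that, at $\kappa=\kappa_0$,
$$
|U_m(N)|\le x_m,\qquad -2x_k\le U_k(N)\le-x_k,\qquad U_k(N+\tau)-U_k(N)\ge3x_k .
$$
Apply Proposition 4.3 first on $(N,N+\tau]$ and then on $I_0$. This gives $\mathbb P(\mathcal A)\ge cx_mx_k\ge c\delta^2$.

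We next show that $U'=\partial_\kappa U_m(N,\kappa_0)$ is rarely small on $\mathcal A$. Put $\vartheta=\delta^{\epsilon/2}$, and choose $z$ with $\beta_m+\beta_k<z<1+\beta_m$. Let $I$ consist of the last $\lfloor\vartheta N\rfloor$ indices up to $N$.

The weights in $U'$ contain the factor $\log(N/t)$. So the contribution of $I$ has $L^u$ norm at most $C_u\vartheta^{1+\beta_m}$ for every $u$, and it exceeds $\vartheta^z$ with probability $O(\delta^3)$. The rest of $U'$ is $\mathcal F^I$-measurable. It has a bounded density, by Proposition 4.2 on $I_0$. Applying Proposition 4.2 on $I$, with $\mathcal Q=\{m,k\}$, we obtain
$$
\mathbb P(\mathcal A,\ |U'|\le\vartheta^z)\le Cx_mx_k\,\vartheta^{z-\beta_m-\beta_k}+O(\delta^3).
$$
Also, $\mathbb P(\max\{\Lambda,\omega_N^*\}>\delta^{-\epsilon})=O(\delta^3)$, and $\vartheta^z\ge\delta^\epsilon$ because $z<2$. For small $\delta$, the event
$$
\mathcal A'=\mathcal A\cap\{|U'|\ge\delta^\epsilon,\ \max(\Lambda,\omega_N^*)\le\delta^{-\epsilon}\}
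$$
therefore has probability at least $c\delta^2/2$.

*Step 4: two coordinates vanish.* Put $h=\delta^{\beta_k+2\epsilon}$, and consider the rectangle $[N,N+\tau]\times[\kappa_0-h,\kappa_0+h]$.

On $\mathcal A'$, varying $\kappa$ changes $U_k$ by at most $h\delta^{-\epsilon}$, which is much smaller than $x_k$. So $U_k\le-x_k/2$ on the side $n=N$, and $U_k\ge x_k/2$ on the side $n=N+\tau$. On the other two sides, Taylor's formula gives
$$
U_m(n,\kappa_0\pm h)=\pm hU'+O\big(\delta^{-\epsilon}(x_m+h^2)\big).
$$
By the choice of $\epsilon$, the error is much smaller than $h\delta^\epsilon\le h|U'|$. So $U_m$ has opposite signs on these two sides.

Now fix $\delta$. By Fatou's lemma, with positive probability there is a subsequence of $N$ along which these four sign conditions hold with margins bounded away from zero, and $\Lambda$ stays bounded. This is a tail event, since finitely many summands contribute $o(1)$. It therefore has probability one.

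By (7.1), the sign conditions pass to $y_m^\top S_n(\kappa)$ and $y_k^\top S_n(\kappa)$. Interpolate linearly in $n$. The Poincaré–Miranda theorem (Kulpa, 1997) says that two continuous functions on a rectangle have a common zero if each has opposite signs on one of the two pairs of opposite sides.

Round the time of this zero up to an integer $n$. The component of $N^\kappa S_n(\kappa)$ in $\operatorname{span}(y_m,y_k)$ is then at most $C\|g_n\|$. If $p=2$, this is the whole score, and (b) follows from (2.2). In case (a), $\|g_n\|=o(\sigma_{k'}(N))$, and the remaining component is $O(\sigma_{k'}(N))$ by Step 1. This proves that the liminf is finite. ∎

## 8. Machine-learning examples

Let $X$ be fractional Gaussian noise, so that $L_0\equiv1$ and $\rho_1:=\rho(1)=2^{1-\alpha}-1$. Each example is a least-squares problem with finite moments of all orders and a positive definite Hessian. The learning assumptions therefore hold on any compact $\Theta$ having $\theta_0$ in its interior.

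### 8.1. Threshold classification

As in Moldavskaya (2026b), fit $\theta_1+\theta_2X_{t-1}$ to $\mathbf 1_{\{X_t>b\}}$. Let $\varphi$ be the standard normal density and $p_b=\mathbb P(X_0>b)$. The score is
$$
g_t=(1,X_{t-1})^\top\big(p_b+\rho_1\varphi(b)X_{t-1}-\mathbf 1_{\{X_t>b\}}\big).
$$

**Proposition 8.1 (Transverse rank of the classifier).** *If $\alpha<1/2$ and $\rho_1^2b^2\ne(1-\rho_1)(2-3\rho_1)$, then regime (A) holds with $(m,k)=(1,2)$ and $\gamma=(2-3\alpha)/(2-2\alpha)$. If $\alpha>1/2$, then regime (B) holds with $m=1$ and $\gamma=1-\alpha$.*

*Proof.* The two coordinates of (2.1) are
$$
M_1(\mu)=p_b+\rho_1\varphi(b)\mu-p_{b-\mu},\qquad M_2(\mu)=\mu M_1(\mu)+\rho_1\big(\varphi(b)-\varphi(b-\mu)\big).
$$
Hence
$$
\mathcal J_1=-\varphi(b)\begin{pmatrix}1-\rho_1\\ \rho_1b\end{pmatrix},\qquad
\mathcal J_2=-\frac{\varphi(b)}2\begin{pmatrix}b\\ 2-3\rho_1+\rho_1b^2\end{pmatrix}.
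$$
Their determinant is $\tfrac12\varphi(b)^2[(1-\rho_1)(2-3\rho_1)-\rho_1^2b^2]$, which gives the first claim.

For the second, $k\ge2$ gives $\alpha k>1$. As a function of $X_0$, the sum $y^\top(g_0+g_1)$ jumps by $-(y_1+y_2X_{-1})$ at $b$. This jump is almost surely nonzero when $y\ne0$. ∎

At $\alpha=0.2$ we have $\rho_1>2/3$, so the determinant never vanishes and $\gamma=7/8$. Moreover, $\|g_n\|=O(\log n)$ almost surely. Theorem 7.1(b) then shows that choosing $\kappa$ in hindsight gives an error $O(n^{-1}\log n)$ along a subsequence.

### 8.2. Linear prediction with several lags

Predict $X_t$ by $\sum_{j=1}^p\theta_jX_{t-j}$, where $p\ge2$ and $\alpha<1/2$.

**Proposition 8.2 (Dimension-dependent envelope).** *Regime (B) holds with $m=2$, $k=\infty$ and $\gamma=p-1-2\alpha$.*

*Proof.* The prediction polynomial $A(z)=1-\sum_j\theta_{0,j}z^j$ has no zeros in the closed unit disk. The score is a centered quadratic form, and (2.1) equals $-A(1)\mu^2\mathbf 1$. Thus $m=2$ and $k=\infty$.

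Put $y(z)=\sum_{j=1}^py_jz^j$. If $\sum_{t=0}^py^\top g_t$ does not depend on $X_0$, differentiating in $X_0$ gives
$$
y(z^{-1})A(z)+A(z^{-1})y(z)\equiv0 .
$$
Then $\operatorname{Re}(y/A)=0$ on the unit circle, so the analytic function $y/A$ is constant. Its value at zero is zero, so $y=0$. ∎

### 8.3. Three distinct exponents

Fit a constant vector to $(X_t,X_t^2,X_t^3)$, with $\alpha<1/3$. Here (2.1) equals $-(\mu,\mu^2,3\mu+\mu^3)^\top$, so $(m,k,k')=(1,2,3)$. The polynomial order is $n^{-\alpha/2}$ at the worst sample sizes and $n^{-\alpha}$ at the best. It is $n^{-3\alpha/2}$ when $\kappa$ is selected as well.

| Learning problem | Upper envelope (LIL) | Critical lower scale (Theorem 6.2) |
|---|---|---|
| Classification, $\alpha<1/2$, $k=2$ | $n^{-\alpha/2}\sqrt{\log\log n}$ | $n^{-\alpha}(\log n)^{-(2-2\alpha)/(2-3\alpha)}$ |
| Classification, $\alpha>1/2$ | $n^{-\alpha/2}\sqrt{\log\log n}$ | $n^{-1/2}(\log n)^{-1/(1-\alpha)}$ |
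| Prediction with $p\ge2$ lags, $\alpha<1/2$ | $n^{-\alpha}\log\log n$ | $n^{-1/2}(\log n)^{-1/(p-1-2\alpha)}$ |

*Table 1. Envelopes of the parameter error for fixed admissible weights. The upper envelopes follow from Moldavskaya (2026b).*

## 9. Discussion

The successive ranks $m<k<k'$ measure how far the learning exponent can be improved by selection. The first rank governs the largest errors. Choosing the sample size removes one direction and exposes the second rank. Choosing the weight exponent removes another direction and exposes the third. Fixed weights affect the LIL constant but have no effect on the lower-envelope test.

The attainability statements use hindsight. They show that the lower bounds are sharp, but they do not supply an algorithm for locating the best estimates.

We have not treated $p=1$, where no transverse direction exists, or the boundary $\alpha k=1$. Theorem 7.1(a) identifies the polynomial exponent under tuning, but its logarithmic exponent is bounded on one side only. The assumption $\inf f>0$ is used to construct compactly supported shifts and to split off white noise. We do not know whether it can be removed.

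## References

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* **49**, 311–323.

Biermé, H., Lacaux, C. and Xiao, Y. (2009). Hitting probabilities and the Hausdorff dimension of the inverse images of anisotropic Gaussian random fields. *Bull. Lond. Math. Soc.* **41**, 253–273.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

Dvoretzky, A. and Erdős, P. (1951). Some problems on random walk in space. In *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 353–367.

Hendricks, W. J. (1970). Lower envelopes near zero and infinity for processes with stable components. *Z. Wahrsch. Verw. Gebiete* **16**, 261–278.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

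Kerchev, G., Nourdin, I., Saksman, E. and Viitasaari, L. (2021). Local times and sample path properties of the Rosenblatt process. *Stochastic Process. Appl.* **131**, 498–522.

Kesten, H. (1978). Erickson's conjecture on the rate of escape of $d$-dimensional random walk. *Trans. Amer. Math. Soc.* **240**, 65–113.

Kochen, S. and Stone, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.* **8**, 248–251.

Koul, H. L. and Surgailis, D. (1997). Asymptotic expansion of $M$-estimators with long-memory errors. *Ann. Statist.* **25**, 818–850.

Kulpa, W. (1997). The Poincaré–Miranda theorem. *Amer. Math. Monthly* **104**, 545–550.

Loosveldt, L., Nachit, Y., Nourdin, I. and Tudor, C. (2025). Absolute continuity of finite-dimensional distributions of Hermite processes via Malliavin calculus. Preprint, arXiv:2509.21169.

Moldavskaya, E. (2026a). Law of the iterated logarithm for weighted sums of functionals of long-memory Gaussian sequences. Preprint, arXiv:2606.21006.

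Moldavskaya, E. (2026b). Weighted empirical risk minimization for machine learning under long-range dependence: Exact pathwise rates and learning-error geometry. Preprint, arXiv:2609.10767.

Moldavskaya, E. (2026c). Constants in the weighted law of the iterated logarithm under long-range dependence: Hermite rank two. Preprint, arXiv:2609.30331.

Nourdin, I. and Nualart, D. (2020). The functional Breuer–Major theorem. *Probab. Theory Related Fields* **176**, 203–218.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Stein, E. M. and Wainger, S. (2001). Oscillatory integrals related to Carleson's theorem. *Math. Res. Lett.* **8**, 789–800.
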